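# Absolute Stability of Lur'e Systems Determines a Class of Slope-restricted Nonlinearities up to Rescaling and Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for Lur'e systems are made less conservative by assuming more about the nonlinearity, such as a slope bound or oddness. This paper determines which assumptions can change the true stability margin, and by how much. The setting is a stable, strictly proper, single-loop plant of unrestricted order, and a class $\Phi$ of static monotone nonlinearities that vanish at zero and share a finite slope bound. Uniform exponential stability on $\Phi$ implies stability with another such nonlinearity $\psi$, for every plant, if and only if $\psi$ is zero or a limit of rescalings of members of $\Phi$. In every other case, some plant is absolutely stable on $\Phi$ and has a periodic orbit with $\psi$. This holds in discrete and in continuous time. An exact formula follows for the largest ratio between the margins of two classes that are closed under gain reduction. Oddness can be worth an arbitrarily large factor, and so can the replacement of saturation by $\tanh$, or the reverse.

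## I. Introduction

An absolute stability problem is specified by the class in which a static feedback nonlinearity is known to lie, and much of the progress on such problems has come from narrowing that class. The circle and Popov criteria use a sector bound [2]. The Zames–Falb multipliers use monotonicity, slope bounds and oddness [3], [4]. Further constraints are known for quasi-concave [5] and nearly odd [6] nonlinearities. Kim and Braatz [1] combine sector, slope and oddness information with a modified Lur'e–Postnikov function, and report examples in which the certified margin grows by large factors.

Comparisons of this kind are between sufficient conditions. They leave open which properties of a nonlinearity matter for stability itself, and whether some small family of nonlinearities is always the worst case. This paper answers both questions for the system

$$x_{k+1}=Ax_k+Bp_k,\qquad q_k=Cx_k,\qquad p_k=\phi(q_k), \tag{1}$$

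where $p_k$ and $q_k$ are scalar and the feedback sign is absorbed into $B$. A *plant* is a real triple $(A,B,C)$ of any order with $A$ Schur stable, and $G(z)=C(zI-A)^{-1}B$. A *class* is any nonempty subset of $\Phi_{sr}^{[0,\mu]}$ for some finite $\mu$ (see the Appendix). A plant is *absolutely stable* on a class $\Phi$ if there are $c$ and $\rho<1$ such that

$$|x_k|\le c\rho^k|x_0|\quad\text{for all }k\ge0,\ x_0,\ \phi\in\Phi. \tag{2}$$

This property is unchanged if $\Phi$ is enlarged by changing the units of the signals, taking limits, or adding the zero function. The main result is that no other slope-restricted nonlinearity can be added without losing some plant.

The closest earlier results separate particular classes by examples. Counterexamples to the Kalman conjecture separate linear gains from slope-restricted nonlinearities [7], [8]. Seiler and Carrasco [9] give a plant that is stable for all odd nonlinearities of slope at most $1.351$ and cycles with a non-odd one of slope $1.303$. A plant in [6] distinguishes symmetric from asymmetric saturation. A different line of work asks whether a given test is exact for a fixed class [10], [11]. Here both the class and the destabilizing nonlinearity are prescribed arbitrarily, and the plant is constructed.

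The proof first finds a multi-tone signal whose input-output spectrum under $\psi$ cannot be imitated by members of $\Phi$. It uses dither [12], and is suggested by the Foiaș–Strătilă phenomenon that spectral information can force Gaussianity [13]. Convex separation then gives a quadratic constraint. The Lur'e–Postnikov integral and the Manley–Rowe relations [14] spread the violation of this constraint over all harmonics, so that a time-invariant plant can exploit it.

## II. Necessary and Sufficient Conditions for Comparing Classes

### A. The Hull of a Class

For real $\lambda\ne0$ put $\phi_\lambda(y)=\phi(\lambda y)/\lambda$. If $x_k$ is a trajectory for $\phi$, then $x_k/\lambda$ is a trajectory for $\phi_\lambda$. The *hull* of $\Phi$ is

$$\overline\Phi=\operatorname{closure}\big(\{0\}\cup\{\phi_\lambda:\phi\in\Phi,\ \lambda\neq0\}\big)$$

under locally uniform convergence. It is compact and invariant under rescaling. Estimate (2) survives rescaling and limits, and $A$ is stable. Absolute stability on $\Phi$ and on $\overline\Phi$ are therefore equivalent.

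*Remark 1 (Asymptotic stability):* If $\Phi=\overline\Phi$, as for the classes in [1], then (2) is equivalent to global asymptotic stability for each $\phi\in\Phi$. Indeed, compactness gives a uniform bound on the first time at which a trajectory from the unit sphere has norm below $1/2$. Rescaling and iteration then give (2).

For a Hermitian $2\times2$ matrix $\Pi$, write $\Pi[q,p]$ for its form evaluated at $(q,p)\in\mathbb C^2$. Given a continuous Hermitian $\Pi(\omega)$, the function $\phi$ satisfies the *integral quadratic constraint* (IQC) defined by $\Pi$ if

$$\int_{-\pi}^{\pi}\Pi(\omega)[\hat q(\omega),\hat p(\omega)]\,d\omega\ge0\quad\text{for all real }q\in\ell_2(\mathbb Z),\ p=\phi(q). \tag{3}$$

A common gain can be moved into the plant, so Lemmas 1 and 2 assume without loss of generality that

$$\Phi=\overline\Phi\subset\Phi_{sr}^{[0,1]},\qquad \psi\in\Phi_{sr}^{[0,1]}\setminus\Phi. \tag{4}$$

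Tori carry their Haar probability measure. Fourier coefficients are written $\hat q_n$, with $|n|=\sum_j|n_j|$, and $e_j$ are the unit vectors. The *spectrum* of $q$ is the set of $n$ with $\hat q_n\ne0$.

### B. Gaussian Smoothing

Let $Z$ be a standard Gaussian variable, and define

$$f_\phi(y)=\mathbb E\,\phi(y+Z),\qquad c_a(\phi)=f_\phi^{(a)}(0).$$

Each $c_a$ is continuous on $\Phi_{sr}^{[0,1]}$. The function $f_\phi$ is entire. Since $f'_\phi$ is the convolution of the bounded function $\phi'$ with a Gaussian,

$$|f_\phi^{(a)}(x+iy)|\le C_a e^{y^2}\qquad(a\ge1), \tag{5}$$

uniformly in $\phi$. A Lipschitz polynomial is affine and Gaussian smoothing is injective, which gives the following fact.

**(F)** If $\chi$ is Lipschitz, $\chi(0)=0$, and $f_\chi$ is a polynomial, then $\chi$ is linear.

Assume in this subsection that $\psi$ is not linear. Put $c_a^\circ=c_a(\psi)$ and $\mathcal A=\{a\ge3:c_a^\circ\ne0\}$. Monotonicity gives $0<c_1^\circ\le1$. After a rescaling of $\psi$, the set $\mathcal A$ consists of all odd, all even, or all integers $a\ge3$.

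To see this, let $u(y,t)=\mathbb E\,\psi(y+\sqrt t Z)$. Then $c_a(\psi_\lambda)=\lambda^{a-1}\partial_y^au(0,\lambda^2)$ is analytic in $\lambda>0$. If it vanishes identically, the heat equation gives $c_{a+2j}(\psi)=0$ for all $j\ge0$. By (F), the part of $\psi$ with the parity of $a$ is then linear. This cannot happen for both parities, so all but countably many $\lambda$ are suitable. Fix such a rescaling.

For $N\ge6$, list as $(a_j,\gamma_j)$, $j=1,\dots,M$, all pairs with $a_j\in\mathcal A$, $a_j\le N$ and $\gamma_j=\pm1/4$. Define the probing signal

$$r^\circ(\theta)=2\sum_{j=1}^M\Big(\eta\cos\theta_j+\gamma_jc^\circ_{a_j}\frac{\eta^{a_j}}{a_j!}\cos a_j\theta_j\Big),\qquad\theta\in\mathbb T^M. \tag{6}$$

Let $S_0=\{\pm e_j,\pm a_je_j\}$, and let $\mathcal R$ be the space of real trigonometric polynomials with spectrum in $S_0$. Write $X_{d,n}(\phi,r)$ for the $n$th Fourier coefficient of $f_\phi^{(d)}(r(\theta))$, and put $X^\circ_{d,n}=X_{d,n}(\psi,r^\circ)$.

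**Lemma 1 (Rigidity):** There is an $N$ such that, for all sufficiently small $\eta>0$, no positive measure $P$ of mass at most one on $\Phi\times\mathcal R$ satisfies all of the following:

- (a) $\int|X_{d,n}|^2dP=|X^\circ_{d,n}|^2$ whenever $d\ge1$ and $(d,n)\ne(1,0)$;
- (b) $\int|\hat r_n|^2dP\le|\hat r^\circ_n|^2$ for $n\in S_0$;
- (c) $\hat r^\circ_nX_{0,n}=X^\circ_{0,n}\hat r_n$ almost everywhere (a.e.) for $n\in S_0$.

*Proof:* Suppose that for every $N$ such measures $P_\eta$ exist along a sequence $\eta\to0$. Fix $N$ until Step 5.

*Step 1: The small-signal limit.* Conditions (a)–(c) are unaffected by translating each $r$ in $\theta$. We may therefore write

$$\hat r_{e_j}=\eta u_j,\quad u_j\ge0,\qquad \hat r_{a_je_j}=\eta^{a_j}v_j/a_j!.$$

For $r^\circ$ these coordinates are $u_j^\circ=1$ and $v_j^\circ=\gamma_jc^\circ_{a_j}$. By (b), a subsequence of $P_\eta$ converges weakly, in the coordinates $(\phi,u,v)$, to a measure $P$ of mass at most one.

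Regard $r$ as a polynomial in $\zeta_j=\eta e^{i\theta_j}$ and $\bar\zeta_j$. If $n\ge0$, the only monomial of degree at most $|n|$ with frequency $n$ is $\zeta^n$. Taylor's formula and (5) show that $\eta^{-|n|}X_{d,n}$ converges, locally uniformly in $(\phi,u,v)$, to

$$Y_{d,n}=\text{the coefficient of }\zeta^n\text{ in }f_\phi^{(d)}\Big(\sum_j\big(u_j\zeta_j+v_j\zeta_j^{a_j}/a_j!\big)\Big).$$

By Fatou's lemma, for the indices in (a) with $n\ge0$,

$$\int|Y_{d,n}|^2dP\le|Y^\circ_{d,n}|^2. \tag{7}$$

*Step 2: The amplitudes.* Fix $j$, write $e=e_j$, and let $b\ge3$. Since $a_j\ge3$,

$$Y_{b,0}=c_b,\qquad Y_{b-1,e}=c_bu_j,\qquad Y_{b-2,2e}=c_bu_j^2/2.$$

Equality holds in (7) for the first of these, because $X_{b,0}$ is bounded. It also holds for the second, as follows.

Put $d=b-1$. The coefficient at $2e$ in $\partial_j[f_\phi^{(d-1)}(r)]=f_\phi^{(d)}(r)\,\partial_jr$ gives

$$2X_{d-1,2e}=\eta u_j(X_{d,e}-X_{d,3e})+O(\eta^3|v_j|).$$

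By (a), the $L^2(P_\eta)$ norms of $X_{d-1,2e}$ and $X_{d,3e}$ are $O(\eta^2)$ and $O(\eta^3)$. Hence the norm of $X_{d,e}/\eta$ on $\{u_j>R\}$ is $O(1/R)+O(\eta^2)$. On $\{u_j\le R\}$, (5) gives $|X_{d,e}|/\eta=O(R+\eta^2|v_j|)$. Thus $|X_{d,e}/\eta|^2$ is uniformly integrable along the sequence, which proves the equality.

The two equalities and the third inequality give

$$\int c_b^2(u_j^2-1)^2dP\le0.$$

Discard the linear $\phi$ from $P$, which changes none of the integrals in (7). By (F), every remaining $\phi$ has $c_b\ne0$ for some $b\ge3$. Therefore $u_j=1$ a.e. for all $j$.

*Step 3: The moduli of the coefficients.* The limit of (c) at $n=e_j$ gives $c_1=c_1^\circ$ a.e. At $n=ae_j$, with $a=a_j$, it gives

$$v_j^\circ(c_a+c_1v_j)=(c_a^\circ+c_1^\circ v_j^\circ)v_j.$$

Thus $v_j=\gamma_jc_a$, and

$$a!\,Y_{d,ae_j}=c_{d+a}+\gamma_jc_{d+1}c_a. \tag{8}$$

Take $d=a-1$ and average (7) over the two signs of $\gamma_j$. Since $\int c_b^2dP=(c_b^\circ)^2$ for all $b\ge3$, this yields $\int c_a^4dP\le(c_a^\circ)^4$. Consequently

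$$\int\big(c_a^2-(c_a^\circ)^2\big)^2dP\le(c_a^\circ)^4\Big(\int dP-1\Big).$$

So $P$ has mass one, and a.e. $c_a=s_ac_a^\circ$ with $s_a=\pm1$, for all $a\in\mathcal A$ with $a\le N$. For $a\ge3$ outside $\mathcal A$ we have $c_a=0$ a.e.

*Step 4: The signs.* Let $a=a_j\le N-2$. If $3\in\mathcal A$, use

$$a!\,Y_{2,ae_j}=c_{a+2}+\gamma_jc_3c_a.$$

Otherwise the odd coefficients of order at least three vanish. For $a\ge6$ and $a_l=4$, use instead

$$a!\,4!\,Y_{1,ae_j+4e_l}=\gamma_lc_4c_{a+2}+\gamma_jc_6c_a.$$

Each expression is a sum of two terms whose moduli are a.e. the same as for $\psi$, and nonzero. Choose the $\gamma$'s so that the terms have opposite signs for $\psi$. Then (7) forces them to have opposite signs a.e. Hence $s_{a+2}=\tau s_a$, where $\tau=s_3$ in the first case and $\tau=s_4s_6$ in the second.

*Step 5: Identification.* For each $N$ choose one member of $\Phi$ satisfying these relations. A subsequence converges to some $\phi\in\Phi$ that satisfies them for all $a$, with a fixed $\tau=\pm1$.

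Suppose $\tau=-1$. Let $b=\min\mathcal A$, and let $F$ be the even part of $f_\psi^{(b)}$. The even part of $f_\phi^{(b)}$ is then $s_bF(iz)$, so (5) gives

$$|F(x+iy)|\le C_be^{\min(x^2,y^2)}.$$

For $\delta>0$, the function $F(z)e^{i\delta z^2}$ is bounded by $C_b$ on the boundary of the sector $y\ge0$, $x\ge2\delta y$. The function has order at most two and the sector has angle less than $\pi/2$. By the Phragmén–Lindelöf principle, the bound holds inside. Letting $\delta\to0$ and using the symmetries of $F$ shows that $F$ is bounded, hence constant. This contradicts $b+2\in\mathcal A$.

Thus $\tau=1$. The signs $s_a$ equal $1$ for odd $a\in\mathcal A$, and have a common value $s$ for even $a\in\mathcal A$ (take $s=1$ if there are none). Since $c_a(\psi_s)=s^{a-1}c_a^\circ$, the functions $\phi$ and $\psi_s$ have the same $c_a$ for $a=1$ and all $a\ge3$. By (F), $\phi=\psi_s$. Then $\psi\in\Phi$, contrary to (4). $\square$

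### C. A Test Signal

The Gaussian variable is now replaced by finitely many sinusoids. For a real function $q$ on a torus and $p=\phi(q)$, let $\Gamma_n(\phi,q)=vv^*$, where $v=(\hat q_n,\hat p_n)^T$. Note that $\Gamma_n(\phi,\lambda q)=\lambda^2\Gamma_n(\phi_\lambda,q)$.

**Lemma 2 (Test signal):** Under (4), there are integers $J$ and $D$, a vector $w\in\mathbb Z^J$, and an even real trigonometric polynomial $q^\circ$ on $\mathbb T^J$ with spectrum $S$, with the following properties. Here $p^\circ=\psi(q^\circ)$, $E=\{\pm e_1,\dots,\pm e_J\}$ and $\Lambda=\{n:0<|n|\le D\}$.

- (T1) $E\subset S\subset\Lambda$, $\hat p_n^\circ\ne0$ on $S$, and $|\hat q_n^\circ|\le\frac12|\hat p_n^\circ|$ on $S\setminus E$.
- (T2) No finite family of $\phi^j\in\Phi$ and real $q^j$ with spectrum in $S$ satisfies
$$\sum_j\Gamma_n(\phi^j,q^j)=\Gamma_n(\psi,q^\circ)\quad\text{for all }n\in\Lambda. \tag{9}$$
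- (T3) $w\cdot n\ne0$ on $\Lambda$, and $w^\perp$ has a basis of integer vectors $m$ with $\hat p_m^\circ\neq0$.

*Proof:* The right side of (9) has rank at most one. So (9) forces each $(\hat q_n^j,\hat p_n^j)$ to be a multiple of $(\hat q_n^\circ,\hat p_n^\circ)$.

If $\psi$ is linear, take $J=w=1$ and $q^\circ=\cos\theta$. Since $\psi\ne0$, only (T2) needs proof. If it failed for every $D$, rescaling, translation and compactness would give $\phi\in\Phi$ with $\phi(\cos\theta)-\psi(\cos\theta)$ constant. Then $\phi=\psi$ on $[-1,1]$, so $\phi_\lambda\to\psi$ as $\lambda\to0$, a contradiction.

Now let $\psi$ be nonlinear. It suffices to treat the rescaling chosen in Section II-B. Take $N$ from Lemma 1, and choose $\eta$ so small that Lemma 1 applies and

$$X^\circ_{1,0}\ne0,\qquad X^\circ_{0,e_j}\ne0,\qquad |\hat r^\circ_{a_je_j}|<\tfrac12|X^\circ_{0,a_je_j}|.$$

The last condition can be met because, by (8), the ratio tends to $\gamma_j/(1+\gamma_jc_1^\circ)$. Require also that $X^\circ_{a,0}\ne0$ and $X^\circ_{a-1,e_j}\ne0$ for all $a\in\mathcal A$ and all $j$. These are entire functions of $\eta$ with leading terms $c_a^\circ$ and $c_a^\circ\eta$, so only countably many $\eta$ are excluded. Put

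$$q^\circ(\vartheta,\theta)=\beta\sum_{l=1}^K\cos\vartheta_l+r^\circ(\theta),\qquad\beta=\sqrt{2/K},\quad J=K+M.$$

The first $K$ tones are called the dither.

*Step 1: A limiting family.* We claim that some $D\ge N$ gives (T2) for all large $K$. Otherwise (9) has solutions along a sequence $D,K\to\infty$.

Normalize each nonzero $q^j$ to unit $L^2$ norm, rescale $\phi^j$ accordingly, and retain the squared norm as a weight. Up to translation and permutation of the dither angles, each signal is $\sum_l\beta_l\cos\vartheta_l+r(\theta)$. We obtain measures $m_D$ of mass $1+\|r^\circ\|^2$ on the space $\Omega$ of triples $(\phi,r,(\beta_l))$ with

$$\phi\in\Phi,\quad r\in\mathcal R,\quad\beta_1\ge\beta_2\ge\dots\ge0,\quad\tfrac12\sum_l\beta_l^2\le\sigma^2:=1-\|r\|^2.$$

This space is compact under coordinatewise convergence. Let $m$ be a weak limit point of $m_D$.

To a point of $\Omega$ associate

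$$W=\sum_l\beta_le^{i\vartheta_l}+\Big(\sigma^2-\tfrac12\sum_l\beta_l^2\Big)^{1/2}(Z+iZ'),\qquad p=\phi(\operatorname{Re}W+r(\theta)),$$

where all angles are uniform, $Z$ and $Z'$ are standard Gaussian, and all are independent. At radius $y$, the characteristic function of $W$ is

$$e^{-\sigma^2y^2/2}\prod_lJ_0(\beta_ly)e^{\beta_l^2y^2/4},$$

where $J_0$ is the Bessel function. Since $\beta_l^2\le2/l$, the factors are $1+O(l^{-2})$. The law of $W$ is therefore continuous on $\Omega$, also after its first summand is removed. Its fourth moments are bounded. Hence the following are continuous on $\Omega$:

- the coefficients $\mathbb E[pe^{-in\cdot\theta}]$;
- the covariance $\mathcal C(\tau,t)$ of $p$ and $\phi(\operatorname{Re}(e^{i\tau}W)+r(\theta+t))$;
- the energy $\mathcal H$ of $p$ in harmonics of order at least two in $\vartheta_1$.

*Step 2: The dither is Gaussian.* For signals with spectrum in $S$,

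$$\sum_n|n|\,|\hat p_n|^2\le\|\nabla p\|^2\le\|\nabla q\|^2\le N^2\|q\|^2.$$

Thus both sides of (9) have output energy $O(1/D)$ on $|n|>D$.

The energy of $p^\circ$ on those $n$ that have a dither index of modulus at least two tends to zero. If $\psi''$ is bounded, each dither tone contributes $O(\beta^4)$, for a total of $O(1/K)$. The general case follows by uniform approximation of $\psi$ by mollification. So (9) gives $\int\mathcal H\,dm=0$.

Consider a point with $\mathcal H=0$ and $\beta_1>0$. Then $\phi$ is affine on $[y-\beta_1,y+\beta_1]$ for every $y$ in the support of $\operatorname{Re}W+r-\beta_1\cos\vartheta_1$. This support is an interval, since the variable is a convergent sum of independent centered variables whose supports are intervals. So $\phi$ is affine on the whole support of its argument. In that case $\mathcal C$ is a multiple of $\cos\tau$ plus a function of $t$. The same holds if $\sigma=0$.

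On the remaining set $\Omega'=\{\beta_1=0,\ \sigma>0\}$, Mehler's formula gives

$$\mathcal C(\tau,t)=\sigma^2\sum_{(d,n)\ne(0,0)}\frac{\cos^d\tau}{d!}\,e^{in\cdot t}\,|X_{d,n}(\phi_\sigma,r/\sigma)|^2. \tag{10}$$

For a finite dither, $\mathcal C=\sum_{n\ne0}|\hat p_n|^2e^{in\cdot(\tau,\dots,\tau,t)}$. By (9), the tail bound and the central limit theorem, $\int\mathcal C\,dm$ equals the right side of (10) evaluated at $\sigma=1$, $\phi=\psi$, $r=r^\circ$.

Let $P$ be the image of $\sigma^2m|_{\Omega'}$ under the map to $(\phi_\sigma,r/\sigma)$. The series above have nonnegative summable coefficients, and comparison of coefficients gives (a). The input entries of (9) give (b) and $\int\sigma^2dm=1$, so $P$ has mass at most one. The rank-one property gives $\int|\hat q_n^\circ\hat p_n-\hat p_n^\circ\hat q_n|^2dm_D=0$, whose limit for $n\in S_0$ is (c). This contradicts Lemma 1 and proves the claim. Fix $D$.

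*Step 3: Nonvanishing harmonics.* Let $\varrho_K$ be the density of $\beta\sum_{l=3}^K\cos\vartheta_l$. Its Fourier transform is $J_0(\beta y)^{K-2}$. We have $|J_0'(y)|\le|y|/2$ and $|J_0(y)|\le(1+y^2)^{-c}$ for some $c>0$. For $K\ge K_0\ge6$, the transform and its derivative are therefore bounded by

$$(1+|y|)(1+2y^2/K_0)^{-cK_0/2}.$$

By Plancherel and Cauchy–Schwarz, each fixed derivative of $\varrho_K$ is bounded in $L^1$ for large $K$. Thus each derivative of positive order of $\psi*\varrho_K$ is eventually uniformly bounded, and $\psi*\varrho_K\to f_\psi$ locally uniformly with all derivatives.

Consider a frequency with indices $k_1,k_2$ on two dither tones, zero on the others, and $n$ on the probing tones. With $d=|k_1|+|k_2|$, Taylor's formula shows that its coefficient in $p^\circ$ is

$$\frac{(\beta/2)^d}{|k_1|!\,|k_2|!}\big(X^\circ_{d,n}+o(1)\big)\qquad(K\to\infty). \tag{11}$$

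By symmetry, this is uniform in the choice of the two tones. It proves (T1) for large $K$.

Choose an integer $\nu>D$ with $\nu+1\in\mathcal A$. Then also $\nu^2+1\in\mathcal A$. For $K\ge M$, put $w_l=\nu^{2l}$ for $l\le K$ and $w_{K+j}=\nu^{2j+1}$ for $j\le M$. These are distinct powers of $\nu>D$, so $w\cdot n\ne0$ on $\Lambda$. A basis of $w^\perp$ is

$$\nu^2e_l-e_{l+1}\quad(l<K),\qquad\nu e_j-e_{K+j}\quad(j\le M).$$

By (11) and the choice of $\eta$, (T3) holds for large $K$. $\square$

### D. Interpolation within Convex Constraints

The next lemma is a form of classical peak interpolation. Here $\partial\mathbb D$ is the unit circle.

**Lemma 3:** Let $U\subset\partial\mathbb D\times\mathbb C$ be open and invariant under conjugation, with convex fibers. Let $H_0$ be real rational, without poles in the closed disc, and with its graph over $\partial\mathbb D$ in $U$. Let $\{(\zeta_j,y_j)\}\subset U$ be finite and invariant under conjugation, with distinct $\zeta_j$. Then some real polynomial $H$ has its graph in $U$ and satisfies $H(\zeta_j)=y_j$.

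*Proof:* For $0<b<1$ and $R>0$, put $\chi(\zeta)=(1+R(1-\zeta)^b)^{-1}$. On the closed disc, $|\chi|\le1$, $|\arg\chi|\le\pi b/2$ and $\chi(1)=1$. As $R\to\infty$, $\chi\to0$ uniformly away from $1$. Define

$$H_1(\zeta)=H_0(\zeta)+\sum_j\chi(\zeta/\zeta_j)\big(y_j-H_0(\zeta_j)\big).$$

Near $\zeta_j$ its values are close to the segment from $H_0(\zeta_j)$ to $y_j$, and elsewhere they are close to $H_0$. For small $b$ and then all large $R$, its graph lies in a fixed compact subset of $U$, and $H_1(\zeta_j)\to y_j$. Approximate $H_1$ uniformly by a Fejér mean, and correct the values at the $\zeta_j$ by a small Lagrange polynomial. $\square$

### E. Discrete-time Lur'e Systems with Slope-restricted Nonlinearities

**Theorem 1:** Let $\Phi$ be a class, and let $\psi\in\Phi_{sr}^{[0,\mu]}$ for some finite $\mu$. The following are equivalent.

1. $\psi\in\overline\Phi$.
2. Every plant that is absolutely stable on $\Phi$ is globally exponentially stable with $\psi$.
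3. No finite impulse response (FIR) plant that is absolutely stable on $\Phi$ has a nonconstant periodic solution with $\psi$.
4. $\psi$ satisfies every IQC (3) that holds for all members of $\Phi$.

*Proof:* Section II-A gives $1\Rightarrow2\Rightarrow3$. Rescaling and dominated convergence give $1\Rightarrow4$. It remains to disprove statements 3 and 4 under assumption (4). Take the objects of Lemma 2. Put $g_n=\hat q_n^\circ/\hat p_n^\circ$ on $S$ and $g_n=0$ elsewhere. These numbers are real because $q^\circ$ is even.

*Step 1: A constraint on periodic sequences.* Consider the tuples $(\Gamma_n(\phi,q))_{n\in\Lambda}$ with $\phi\in\Phi$, spectrum of $q$ in $S$, and $\|q\|=\|q^\circ\|$. Their convex hull is compact, and by (T2) it excludes the tuple of $(\psi,q^\circ)$. Separate strictly, and absorb the separating constant into a multiple of $\sum|\hat q_n|^2$. This gives $\delta>0$ and Hermitian matrices with $\Pi_{-n}=\overline{\Pi_n}$ such that

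$$\sum_{n\in\Lambda}\Pi_n[\hat q_n,\hat p_n]\ge3\delta\|q\|^2,\qquad\sum_{n\in\Lambda}\Pi_n[\hat q^\circ_n,\hat p^\circ_n]<0. \tag{12}$$

The first inequality holds for all $\phi\in\Phi$ and all real $q$ with spectrum in $S$.

For a large integer $\ell$, put

$$L=\ell^{J+1},\quad T=L^2,\quad h=2\pi/L,\quad\tilde w=w+L^{-1}(\ell,\ell^2,\dots,\ell^J),\quad\omega_n=h\,n\cdot\tilde w.$$

Each $\omega_n$ is a multiple of $2\pi/T$. For fixed $n\ne0$ it is nonzero modulo $2\pi$ once $\ell$ is large. So the $T$ points $kh\tilde w$ equidistribute in $\mathbb T^J$. Also $\omega_n/h\to w\cdot n$ and $Th\to\infty$. For a $T$-periodic sequence, let $\hat q_n$ denote the coefficient at $\omega_n$, and use the root-mean-square norm.

By equidistribution and compactness, for large $\ell$ the first inequality in (12) holds with $2\delta$ for sequences with frequencies $\omega_n$, $n\in S$. Split a general periodic sequence as $q=q'+q''$, where $q'$ is its part on those frequencies. Since $\|\phi(q)-\phi(q')\|\le\|q''\|$, the sum is at least

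$$2\delta\|q'\|^2-O(\|q'\|\|q''\|+\|q''\|^2)\ \ge\ \delta\|q\|^2-\kappa\|q''\|^2,$$

with $\kappa$ independent of $\ell$.

Add $\kappa|q-g_np|^2-\delta|p|^2$ to each form $\Pi_n$, $n\in\Lambda$. Assign $\Pi_*[q,p]=\kappa|q|^2-\delta|p|^2$ to all other frequencies and indices. Enlarge $\kappa$ so that every form is convex in $q$. The second inequality in (12) still holds. Since $\|p\|\le\|q\|$, we also have:

**(P)** For every $\phi\in\Phi$ and every real $T$-periodic $q$, the sum of the assigned forms over all $T$ frequencies is nonnegative.

*Step 2: Violation at every harmonic.* Let $\Lambda'$ consist of $\Lambda$, the basis in (T3), and the negatives of that basis. There are real numbers $d_n=-d_{-n}$ with

$$\Pi_n[g_n,1]+(w\cdot n)d_n<0\quad(n\in\Lambda'),\qquad\sum_{n\in\Lambda'}n\,d_n|\hat p_n^\circ|^2=0. \tag{13}$$

To find them, let $-\varsigma$ be the mean of $\Pi_n[g_n,1]$ over $\Lambda$ with weights $|\hat p_n^\circ|^2$. By (12), $\varsigma>0$. On $\Lambda$ put

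$$d_n=-\frac{\Pi_n[g_n,1]+\varsigma}{w\cdot n}.$$

The sum in (13) over $\Lambda$ is then orthogonal to $w$. By (T3), it can be cancelled by a choice of $d_n$ on $\Lambda'\setminus\Lambda$. At those indices the inequality in (13) reads $-\delta<0$.

For small $\varepsilon\ge0$, consider the equations for a real $q$ with spectrum in $\Lambda'$:

$$\hat q_n=\hat q_n^\circ\quad(n\in E),\qquad\hat q_n=(g_n+i\varepsilon d_n)\hat p_n\quad(n\in\Lambda'\setminus E),\qquad p=\psi(q). \tag{14}$$

By (T1), they define an $L^2$ contraction with constant $3/4$. The solution on $\mathbb T^J$ is continuous in $\varepsilon$ and equals $q^\circ$ at $\varepsilon=0$. Put $G_n=\hat q_n/\hat p_n$ on $E$ and $G_n=g_n+i\varepsilon d_n$ on $\Lambda'\setminus E$.

The identity $\int\psi(q)\nabla q=0$ gives the Manley–Rowe relations

$$\sum_{n\in\Lambda'}n\,(\operatorname{Im}G_n)|\hat p_n|^2=0.$$

Compare the $j$th component with (13). It follows that $G_n\to g_n$ and $\varepsilon^{-1}\operatorname{Im}G_n\to d_n$ on $E$ as well. For small $\varepsilon>0$, therefore,

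$$\Pi_n[G_n,1]+\varepsilon^{-1}(w\cdot n)\operatorname{Im}G_n<0\qquad(n\in\Lambda'). \tag{15}$$

Choose $\alpha\in(0,1)$ with $\kappa\alpha^2\le\delta/2$. Fix $\varepsilon$ so that (15) holds and $\alpha/(10\varepsilon)>\Pi_n[g,1]$ for all $n$ and all $|g|\le1$.

Now solve (14) for $T$-periodic sequences. It is again a contraction, and the samples of the torus solution satisfy it up to an error that vanishes as $\ell\to\infty$. So the coefficients converge to those on the torus. Redefine $G_n$, $n\in E$, using the periodic solution. This changes them by $o(1)$.

*Step 3: The IQC.* Let $F_T(\omega)=|T^{-1}\sum_{k=0}^{T-1}e^{ik\omega}|^2$, and define

$$\Pi(\omega)[q,p]=\Big(\Pi_*+\sum_{n\in\Lambda}F_T(\omega-\omega_n)(\Pi_n-\Pi_*)\Big)[q,p]+\frac{\operatorname{Re}\{(1-e^{i\omega})q\bar p\}}{\varepsilon h}. \tag{16}$$

The translates of $F_T$ by multiples of $2\pi/T$ sum to one. The first term is thus a convex combination of the assigned forms, and it equals the assigned form at each such multiple.

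Every $\phi\in\Phi$ satisfies this IQC. For the first term, apply (P) to each window of length $T$ of $q\in\ell_2$, sum over the windows, and use Parseval's identity. Window constraints are used similarly in [11]. For the second term, monotonicity bounds the change in the Lur'e–Postnikov integral:

$$p_k(q_k-q_{k+1})\ge\int_{q_{k+1}}^{q_k}\phi(y)\,dy.$$

The right side sums to zero.

*Step 4: The plant.* Consider the frequency-domain inequality

$$\Pi(\omega)[G(e^{i\omega}),1]<0,\qquad\omega\in[-\pi,\pi], \tag{17}$$

which is convex in $G$. Let $G_0(z)=\alpha h/(z-1+h)$. On the unit circle $|G_0|\le\alpha$, and for $G_0$ the last term of (16) equals

$$-\frac\alpha\varepsilon\cdot\frac{(1-h/2)|z-1|^2}{(1-h)|z-1|^2+h^2}\le0.$$

For $|\omega|\ge h/2$ and small $h$, this is at most $-\alpha/(10\varepsilon)$, which outweighs the first term. For $|\omega|\le h/2$, we have $F_T(\omega-\omega_n)=O((Th)^{-2})$ on $\Lambda$, because $|w\cdot n|\ge1$. The first term is then at most $-\delta/2+o(1)$. So $G_0$ satisfies (17) for large $\ell$.

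By (15), for large $\ell$ the value $G_n$ satisfies (17) at $\omega_n$, for each $n\in\Lambda'$. The value $0$ satisfies it at all other multiples of $2\pi/T$. Fix such an $\ell$, and apply Lemma 3 with $\zeta=1/z$ and $H=zG$. This gives a real, strictly proper FIR plant $G$ that satisfies (17) and takes all these values.

The periodic solution of (14) satisfies $q=G\psi(q)$ at all $T$ frequencies. It gives a nonconstant periodic solution of (1) in the shift-register realization of $G$.

*Step 5: Absolute stability.* This is the homotopy argument of [15]. All $G^{(t)}=(1-t)G_0+tG$, $0\le t\le1$, satisfy (17) uniformly. Consider the loop $q=G^{(t)}p+e$, $p=\phi(q)$, started from rest, with $\phi\in\Phi$ and $e\in\ell_2$. Whenever $p\in\ell_2$, the IQC and (17) give

$$\|p\|\le C_1\|e\|,$$

with $C_1$ independent of $t$ and $\phi$. At $t=0$, every such $e$ gives $p\in\ell_2$, since $\alpha<1$. The small-gain theorem extends this property from $t$ to $t'$ whenever $C_1\|G^{(t')}-G^{(t)}\|_\infty<1$. It therefore holds at $t=1$.

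Taking $e_k=CA^kx_0$ shows that $V(x_0)=\sum_{k\ge0}|x_k|^2\le C_2|x_0|^2$, uniformly on $\Phi$. Then $V(x_1)\le(1-1/C_2)V(x_0)$, which gives (2). So statement 3 fails. If $\psi$ satisfied the IQC (16), the same argument would exclude its periodic solution. So statement 4 fails too. $\square$

*Remark 2 (Scope):* The proof uses compactness, and gives no bound on the order of the plant. The periodic solution is not claimed to be attracting.

### F. Continuous-time Lur'e Systems with Slope-restricted Nonlinearities

A continuous-time plant is $\dot x=Ax+Bp$, $q=Cx$, with $A$ Hurwitz. Absolute stability again means uniform exponential stability.

**Theorem 2:** Let $\Phi$ and $\psi$ be as in Theorem 1. If $\psi\in\overline\Phi$, every continuous-time plant that is absolutely stable on $\Phi$ is globally exponentially stable with $\psi$. Otherwise, some continuous-time plant is absolutely stable on $\Phi$ and has a nonconstant periodic solution with $\psi$.

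*Proof:* The first assertion follows as before. For the second, repeat Steps 1 and 2 with $L^2$ functions of period $T=2\pi L$ and frequencies $\omega_n=n\cdot\tilde w$. The closed curves $t\tilde w$ equidistribute, so nothing else changes.

In (16), use $F_T(\omega)=\sin^2(T\omega/2)/(T\omega/2)^2$, and replace the last term by $\varepsilon^{-1}\omega\operatorname{Im}(q\bar p)$. Integration over windows and the identity $\int\phi(q)\dot q\,dt=0$ give the IQC for $q$ in the Sobolev space $H^1(\mathbb R)$. For $G_0(s)=\alpha/(s+1)$, the last term is $-\alpha\omega^2/(\varepsilon(1+\omega^2))$. So $G_0$ satisfies the frequency-domain inequality, by the argument of Step 4 with $h=1$.

Put $H=(s+1)G$ and $\zeta=(1-s)/(1+s)$. The inequality extends continuously to $\omega=\infty$, where it reads $-\delta-\varepsilon^{-1}\operatorname{Re}H<0$. Add a constraint $|H|<C_3$, with $C_3$ large enough for $G_0$ and for all values near the prescribed ones. This defines a set $U$ as in Lemma 3.

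There are now infinitely many harmonics, so only those below a cutoff $\omega_c$ are interpolated. Choose a small simplex $\Delta\subset\mathbb C^J$ with $(G_{e_j})_j$ in its interior. For each vertex $y$, Lemma 3 gives a plant with the values

- $y_j$ at $\omega_{e_j}$, and their conjugates at $-\omega_{e_j}$;
- $G_n$ at $\omega_n$ for $n\in\Lambda'\setminus E$;
- zero at all other harmonics with $|\omega|\le\omega_c$.

Convex combinations give a family $G^y$, $y\in\Delta$, that is affine in $y$ and satisfies the same constraints. Beyond the cutoff, $|G^y|\le C_3/\omega_c$.

Solve (14) with the additional equations $\hat q=G^y\hat p$ at harmonics beyond the cutoff. For large $\omega_c$ this is a contraction. Its solution is continuous in $y$, and tends uniformly to the previous solution as $\omega_c\to\infty$. So $y\mapsto(\hat q_{e_j}/\hat p_{e_j})_j$ maps $\Delta$ into itself for large $\omega_c$. A Brouwer fixed point gives a plant $G=G^y$ with an exact periodic solution.

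Step 5 applies to inputs $e\in H^1(\mathbb R)$ that vanish for negative times, because stable strictly proper plants map $L^2(0,\infty)$ boundedly into that space. It gives $\|p\|\le C_1\|e\|_{H^1}$. In a minimal realization, the closed loop can be driven from rest to any $x_0$ in unit time by an additive plant input of norm $O(|x_0|)$. Hence $\int_0^\infty|x|^2dt=O(|x_0|^2)$ uniformly on $\Phi$. Together with the uniform bound $|\dot x|=O(|x|)$, this gives uniform exponential stability. $\square$

### G. Stability Margins

Call $\Phi$ *closed under gain reduction* if $t\Phi\subset\Phi$ for $0\le t\le1$. For such a class, the true margin of a plant is

$$\xi(G,\Phi)=\sup\{\xi>0:G\text{ is absolutely stable on }\xi\Phi\}.$$

The numerical comparisons in [1] estimate margins of this kind.

**Theorem 3:** Let $\Phi$ and $\Psi$ be classes closed under gain reduction, and let $R>0$. In discrete or continuous time,

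$$\xi(G,\Phi)\le R\,\xi(G,\Psi)\ \text{ for every plant}\quad\Longleftrightarrow\quad\Psi\subset R\,\overline\Phi.$$

The best constant is therefore $R(\Phi,\Psi)=\inf\{R>0:\Psi\subset R\,\overline\Phi\}$, with $\inf\emptyset=\infty$.

*Proof:* If the inclusion holds, absolute stability on $\xi\Phi$ extends to $\xi\overline\Phi\supset(\xi/R)\Psi$. Conversely, let $\psi\in\Psi\setminus R\overline\Phi$. Since the hull is closed, $\psi\notin R'\overline\Phi$ for some $R'>R$. Theorem 1 or 2 gives a plant with $\xi(G,\Phi)\ge R'$ and $\xi(G,\Psi)\le1$. $\square$

## III. Examples for Stability Analysis

Table I lists the constant of Theorem 3 for several pairs of classes. Each entry concerns true margins, and holds in both discrete and continuous time.

**Table I. The Largest Gain in Margin from Replacing $\Psi$ by $\Phi$**

| $\Phi$ | $\Psi$ | $R(\Phi,\Psi)$ |
|---|---|---|
| $\Phi_{sb}^{[0,1]}\cap\Phi_{sr}^{[0,r]}$ | $\Phi_{sb}^{[0,1]}\cap\Phi_{sr}^{[0,r']}$, with $1\le r\le r'<\infty$ | $r'/r$ |
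| $\Phi_{sr}^{[0,1]}\cap\Phi_{odd}$ | $\Phi_{sr}^{[0,1]}$ | $\infty$ |
| Members of $\Phi_{sr}^{[0,1]}\cap\Phi_{odd}$ concave on $[0,\infty)$ | $\Phi_{sr}^{[0,1]}\cap\Phi_{odd}$ | $\infty$ |
| $\{t\tanh:0\le t\le1\}$ | $\{t\operatorname{sat}:0\le t\le1\}$ | $\infty$ |
| $\{t\operatorname{sat}:0\le t\le1\}$ | $\{t\tanh:0\le t\le1\}$ | $\infty$ |

In the first three rows, $\Phi$ is its own hull. In the last two, the hull consists of the rescalings of the members and the linear gains in $[0,1]$.

*Example 1 (Oddness):* Let $\psi$ be any slope-restricted function that is not odd, however slight its asymmetry. For every finite $\mu$, some plant is stable with all odd nonlinearities of slope in $[0,\mu]$ and oscillates with $\psi$.

*Example 2 (Linear gains):* The linear gains in $[0,\mu]$ form their own hull. So every nonlinear slope-restricted function occurs in a counterexample to the Kalman conjecture, with an arbitrarily long interval of stable gains. In the other direction, the only linear members of the hull of $\{\tanh\}$ have slopes $0$ and $1$. For any $k\in(0,1)$, some plant is therefore globally exponentially stable with $\tanh$ but not asymptotically stable with the gain $k$.

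*Example 3 (Worst-case families):* A subclass $\Phi_0\subset\Phi$ decides absolute stability on $\Phi$ for all plants exactly when $\Phi\subset\overline{\Phi_0}$. The piecewise linear members of $\Phi_{sr}^{[0,1]}$ with at most $m$ breakpoints form their own hull. So no bound on the number of breakpoints suffices, with or without oddness.

## IV. Conclusions

For scalar monotone nonlinearities with a finite slope bound, the set of absolutely stable plants determines the class up to rescaling, closure and the zero function. In discrete time, the time-invariant IQCs of the class carry the same information. Every assumption that shrinks the hull therefore enlarges the set of absolutely stable plants. For classes closed under gain reduction, Theorem 3 gives the largest possible effect on the margin. The corresponding classification for plants of bounded order is not addressed here.

## Appendix: Classes of Nonlinearities

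All functions map $\mathbb R$ to $\mathbb R$ and satisfy $\phi(0)=0$.

$$\begin{aligned}
\Phi_{sb}^{[0,\xi]}&=\{\phi:\ 0\le\phi(y)/y\le\xi\ \text{ for all }y\ne0\},\\
\Phi_{sr}^{[0,\mu]}&=\{\phi:\ 0\le\phi(y)-\phi(y')\le\mu(y-y')\ \text{ for all }y>y'\},\\
\Phi_{odd}&=\{\phi:\ \phi(-y)=-\phi(y)\ \text{ for all }y\}.
\end{aligned}$$

A function is *slope-restricted* if it lies in $\Phi_{sr}^{[0,\mu]}$ for some finite $\mu$. The saturation is $\operatorname{sat}(y)=\max(-1,\min(y,1))$.
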